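# The typical sample complexity of multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case estimates for the Sample Average Approximation (SAA) method ask for about $((T-1)/\epsilon)^{2(T-1)}$ scenarios to solve a $T$-stage stochastic program with accuracy $\epsilon$. We determine what happens for *typical* problems, obtained from an arbitrary Lipschitz problem by adding small random linear terms to the stage costs. Under standard conditional sampling, the sample complexity drops to the *square root* of this number. No convexity, smoothness or stagewise independence is assumed. For small $\epsilon$ the estimate is sharp, up to an absolute constant per stage, in the accuracy, the number of stages, the dimension and the size of the perturbation. In particular, $O(\epsilon^{-(T-1)})$ scenarios suffice for almost every choice of the linear cost coefficients, and trees of this order also give an $\epsilon$-optimal rolling-horizon policy. Under identical conditional sampling most of the gain is lost: the sharp exponent is $2T-4+2^{2-T}$. The main tool is a comparison theorem that bounds the effect of a whole random scenario tree by that of one Gaussian change of the cost coefficients.

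**Keywords:** Stochastic programming, Sample average approximation, Scenario trees, Smoothed analysis, Complexity

## 1 Introduction

This work concerns the $T$-stage stochastic program

$$\min_{x_1\in X_1}\Big\{f(x_1):=F_1(x_1)+\mathbb E\Big[\min_{x_2\in X_2(x_1,\xi_2)}F_2(x_1,x_2,\xi_2)+\dots+\mathbb E_{|\xi_{[T-1]}}\Big[\min_{x_T\in X_T(x_{T-1},\xi_T)}F_T(x_{T-1},x_T,\xi_T)\Big]\Big]\Big\}.\tag{1}$$

Here $x_t\in\mathbb R^{n_t}$ is the decision of stage $t$, and $\xi_{[t]}=(\xi_1,\dots,\xi_t)$ is the history of the random data, with $\xi_1$ deterministic. An instance $(p)$ consists of the costs $F_t$, the constraint multifunctions $X_t$ and the law of the data. All norms are Euclidean unless indicated.

The SAA method replaces this law by a sampled tree in which every node of stage $t-1$ has $N_t$ children. In the *standard* conditional sampling scheme each node draws its children independently from the conditional law. In the *identical* scheme, available for stagewise independent data, all nodes of a stage share one sample. The sample complexity is the number of scenarios $N_2\cdots N_T$ needed to obtain an $\epsilon$-optimal first-stage decision reliably.

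Sample sizes of order $\epsilon^{-2}$ for static problems were derived in [7, 17], and the multistage case was treated in [15]. In [12] Reaiche defined the sample complexity of instances and of classes. For decisions of dimension $n$ and variance parameter $\sigma^2$, he obtained an upper bound of order

$$\left(\frac{n\,\sigma^2\,(T-1)^2}{\epsilon^2}\right)^{T-1},\tag{2}$$

up to logarithms, and drew attention to its factor $(T-1)^{2(T-1)}$. Worst-case lower bounds were given in [13]. These results leave open whether (2) describes most problems or only exceptional ones. The study of typical problems of a class is mentioned in [12], after Definition 2, and is not pursued there.

We answer this question in the manner of smoothed analysis [2, 18]. Start from any instance with feasible sets of diameter $D$ and $L$-Lipschitz value functions. Add $\langle c_t,x_t\rangle$ to the cost of stage $t$, where $c_t$ is uniform in a ball of radius $r$. The vectors $c_t$ are drawn once and are the same in every scenario, so the constraints and the data process are untouched. We prove that, under the standard scheme, the sample complexity of the resulting instance is typically at most

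$$\left(\frac{O(1)\,nL^2D\,(T-1)}{r\,\epsilon}\right)^{T-1},\tag{3}$$

and that (3) cannot be improved. The two schemes, which the worst-case estimates do not separate, behave differently:

| Exponent of $1/\epsilon$ | Worst-case estimate | Typical problems (sharp) |
|---|---|---|
| Standard scheme | $2(T-1)$ | $T-1$ |
| Identical scheme | $2(T-1)$ | $2T-4+2^{2-T}$ |

Rates better than (2) have so far relied on additional structure. For static problems they follow from quadratic growth of the objective [16, Chapter 5], which is known to be generic under linear perturbations (see [3]). Strong convexity is used in [8] to obtain $O(\epsilon^{-2})$ scenarios for a three-stage stochastic approximation method. Smoothness is used for nested estimators in [11], and smoothness with quadratic growth for two nested expectations in [6]. Limit theorems for the SAA dynamic programming equations appear in [10]. We do not know of an earlier typical-case analysis of multistage SAA. The difficulty is that finitely many random coefficients must regularize an infinite-dimensional problem, while the states that SAA visits depend on both the coefficients and the sample.

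In section 2 we introduce a condition number and treat static problems. In section 3 we prove the comparison theorem and present the main results. Concluding remarks follow, and three appendices contain the technical lemmas, the analysis of the identical scheme and the lower bounds.

## 2 Typical Sample Complexity for Static and Two-Stage Problems

Let $X_1\subset\mathbb R^n$ be compact, with diameter at most $D$. The true and SAA objectives are

$$f(x)=F_1(x)+\mathbb E\,G(x,\xi),\qquad \hat f(x)=F_1(x)+\frac1N\sum_{j=1}^NG^j(x),\tag{4}$$

where $G^j=G(\cdot,\xi^j)$ for an i.i.d. sample $\xi^1,\dots,\xi^N$. We assume that $F_1$ is continuous and that $G$ is bounded, measurable in $\xi$ and $L$-Lipschitz in $x$. In a two-stage problem, $G$ is the second-stage optimal value.

Let $x^*$ minimize $f$, and write $v^*=f(x^*)$ and $\mathcal E(x)=f(x)-v^*$. Denote by $S^\epsilon$ the set of $\epsilon$-solutions of the true problem and by $\hat S^\delta$ the set of $\delta$-solutions of the SAA problem. The latter is never empty. Throughout, $0\le\delta<\epsilon$ and $\alpha,\beta\in(0,1)$.

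**Definition 1** ([12]). *The sample complexity $N(\epsilon,\delta,\alpha;p)$ is the least $M$ such that $\mathbb P[\hat S^\delta\subseteq S^\epsilon]\ge1-\alpha$ for all $N\ge M$.*

**Definition 2** (The condition number of an instance). *Let $p_c$ be the instance with objective $f(x)+\langle c,x\rangle$, and let $v(c)$ be its optimal value. With $g$ a standard Gaussian vector, put*

$$\Gamma(s):=v(0)-\mathbb E\,v(sg),\qquad \kappa(p):=\sup_{s>0}\frac{\Gamma(s)}{s^2}.\tag{5}$$

Since $v$ is concave, $\Gamma\ge0$. It measures how much the optimizer gains from a small random change of prices.

**Example 1.** Let $X_1=[0,1]$ and $f(x)=\mu x$. Then $\Gamma(s)=\mathbb E(sg-|\mu|)_+$, so $\kappa(p)$ is an absolute constant divided by $|\mu|$. The instances that need about $\epsilon^{-2}$ samples are those with $|\mu|$ of order $\epsilon$. A perturbation uniform on $[-r,r]$ produces such a slope with probability $O(\epsilon/r)$. $\square$

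In section 3 the sampled objective will be biased, so we state the next theorem in a form that allows this. Let $f$ be any continuous function on $X_1$. Let $\hat f$ be as in (4), with i.i.d. bounded $L$-Lipschitz functions $G^j$, and put $\bar f=\mathbb E\hat f$. Suppose that a function $\Gamma\ge0$ and a number $s_0\ge0$ satisfy:

**(H1)** $v^*-\mathbb E\min_{x\in X_1}\{f(x)+s\langle g,x\rangle\}\le\Gamma(s)$ for all $s\ge0$.

**(H2)** $0\le f(x)-\bar f(x)\le\big(\mathcal E(x)+\Gamma(\lambda s_0)\big)/\lambda$ for all $x\in X_1$ and $\lambda\ge1$.

For problem (4), both hold with the function in (5) and any $s_0$.

**Theorem 1.** *Assume (H1) and (H2), and let $s_1=L\sqrt{2\pi/N}$.*

*(a) If $s_0\ge s_1$ and $\lambda>2$, every measurable selection $\hat x\in\hat S^0$ satisfies $\mathbb E\,\mathcal E(\hat x)\le2\Gamma(\lambda s_0)/(\lambda-2)$.*

*(b) Suppose that $\Gamma(s)\le Ks^2$ for all $s$, where $K>0$, and let*

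$$B:=\frac{KL^2\epsilon}{(\epsilon-\delta)^2}.\tag{6}$$

*If $s_0^2\le L^2/(16B)$ and $N\ge384\pi B\log(3/\alpha)$, then $\mathbb P[\hat S^\delta\subseteq S^\epsilon]\ge1-\alpha$.*

**Proof:** Put $Z=\hat f-\bar f$. Since $\bar f(x^*)\le f(x^*)$, every $\hat x\in\hat S^\delta$ satisfies

$$\mathcal E(\hat x)\le\delta+(f-\bar f)(\hat x)+Z(x^*)-Z(\hat x).\tag{7}$$

We localize with an offset, as in [9]. For $\lambda>0$ let
$$W_\lambda=\max_{x\in X_1}\{\lambda(Z(x^*)-Z(x))-\mathcal E(x)\}.$$
As $\mathbb EZ(x^*)=0$, lemma 1 of appendix A and (H1) give

$$\mathbb EW_\lambda\le\Gamma(\lambda s)\qquad\text{for every }s\ge s_1.\tag{8}$$

For $\delta=0$, (7) and (H2) give $(\lambda-2)\mathcal E(\hat x)\le\Gamma(\lambda s_0)+W_\lambda$. Taking expectations proves (a).

For (b), restrict the minimum in (H1) to the two points $x$ and $x^*$. This gives $s\|x-x^*\|/\sqrt{2\pi}\le\mathcal E(x)+Ks^2$. Optimizing over $s$,

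$$\|x-x^*\|\le\sqrt{8\pi K\,\mathcal E(x)}.\tag{9}$$

For $a>0$ let $Y_a=\max\{Z(x^*)-Z(x):\mathcal E(x)\le a\}$. Then $Y_a\le(a+W_\lambda)/\lambda$ for all $\lambda>0$, so (8) yields $\mathbb EY_a\le2s_1\sqrt{Ka}$. By (9), replacing one $G^j$ changes $Y_a$ by at most $2L\sqrt{8\pi Ka}/N$. The bounded differences inequality [4, Theorem 6.2] therefore gives

$$\mathbb P\big[Y_a>2s_1\sqrt{Ka}\,(1+\sqrt{2\tau})\big]\le e^{-\tau}.$$

Let $\theta=(\epsilon-\delta)/\epsilon$. For $k\ge1$ take $a=2^k\epsilon$ and $\tau=\log(2^k/\alpha)$. Then $(1+\sqrt{2\tau})^2\le2+4\tau\le3\cdot2^k\log(3/\alpha)$. By the hypothesis on $N$, the threshold in the last display is at most $\theta a/4$. So, with probability at least $1-\alpha$,

$$Y_{2^k\epsilon}\le\theta\,2^k\epsilon/4\qquad\text{for all }k\ge1.\tag{10}$$

Suppose that $\hat x\in\hat S^\delta$ has $\mathcal E(\hat x)>\epsilon$. Then $\delta\le(1-\theta)\mathcal E(\hat x)$. Also, (H2) with $\lambda=4/\theta$ gives
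$$(f-\bar f)(\hat x)\le\theta\mathcal E(\hat x)/4+4Ks_0^2/\theta\le\theta\mathcal E(\hat x)/2.$$
By (7), $Z(x^*)-Z(\hat x)\ge\theta\mathcal E(\hat x)/2$. This contradicts (10) for the $k$ with $2^{k-1}\epsilon<\mathcal E(\hat x)\le2^k\epsilon$. $\square$

Lemma 2 of appendix A shows that $\kappa(p_c)\le nD/(4\beta r)$ with probability at least $1-\beta$ when $c$ is uniform in the ball of radius $r$. This gives the following.

**Corollary 1.** *For problem (4), with probability at least $1-\beta$ over $c$, and simultaneously for all $\epsilon,\delta,\alpha$,*

$$N(\epsilon,\delta,\alpha;p_c)\le\left\lceil\frac{96\pi\,nL^2D\,\epsilon}{\beta r\,(\epsilon-\delta)^2}\log\frac3\alpha\right\rceil.$$

## 3 Typical Sample Complexity for Multistage Problems

We return to (1). The sets $S^\epsilon$ and $\hat S^\delta$ now refer to first-stage decisions.

**Definition 3** ([12]). *A vector $(M_2,\dots,M_T)$ is viable if $\mathbb P[\hat S^\delta\subseteq S^\epsilon]\ge1-\alpha$ whenever $N_t\ge M_t$ for all $t$. The sample complexity $N(\epsilon,\delta,\alpha;p)$ is the infimum of $M_2\cdots M_T$ over viable vectors.*

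We write $N_{\rm std}$ or $N_{\rm id}$ according to the sampling scheme. Our regularity conditions are the following.

**(M1)** There are compact sets $\mathcal X_t\subset\mathbb R^{n_t}$ such that $X_1$ and the sets $X_t(x_{t-1},\xi_t)$, $x_{t-1}\in\mathcal X_{t-1}$, are nonempty closed subsets of $\mathcal X_1$ and $\mathcal X_t$, respectively. For $t\le T-1$ we have $n_t\le n$ and $\operatorname{diam}\mathcal X_t\le D$.

**(M2)** On these sets, $F_t$ is bounded and $\Lambda$-Lipschitz in the decision variables, and $X_t(\cdot,\xi_t)$ is $\Lambda$-Lipschitz in the Hausdorff distance. Both are measurable in $\xi_t$.

**(M3)** The optimal-value functions of stages $2,\dots,T$, in the true problem and on every scenario tree, are $L$-Lipschitz in the previous decision.

Under (M1) and (M2), all minima are attained, measurable optimal policies exist, and (M3) holds for some $L$ by backward induction. So (M3) only names a constant. The conditions cover bounded pure integer programs with relatively complete recourse. By Hoffman's lemma they also cover bounded linear programs with fixed, relatively complete recourse. Unlike [12], we ask for deterministic Lipschitz constants. On the other hand, the data may be arbitrarily dependent, except where the identical scheme is used.

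For $c=(c_1,\dots,c_{T-1})$ and $c_T=0$, let $p_c$ be the instance with stage costs $F_t+\langle c_t,x_t\rangle$. Its value functions satisfy $Q_{T+1}=0$ and

$$Q_t(x_{t-1},\xi_{[t]};c)=\min_{x_t\in X_t(x_{t-1},\xi_t)}\Big\{F_t+\langle c_t,x_t\rangle+\mathbb E_{|\xi_{[t]}}Q_{t+1}(x_t,\xi_{[t+1]};c)\Big\}.$$

The function $Q_t$ depends on $c$ only through $c_t,\dots,c_{T-1}$, and it is concave in $c$. We omit $c$ when it is zero. The optimal value is

$$v(c)=\min_\pi\Big\{J(\pi)+\sum_{t<T}\langle c_t,\mathbb Ex_t^\pi\rangle\Big\},\tag{11}$$

where $\pi$ runs over feasible policies and $J(\pi)$ is the expected cost in $(p)$. Define $\Gamma$ and $\kappa(p)$ by (5), now with $g=(g_1,\dots,g_{T-1})$.

Along any policy, possibly randomized, the *stage losses*
$$\mathcal E_t=F_t+\mathbb E_{|\xi_{[t]}}Q_{t+1}(x_t,\xi_{[t+1]})-Q_t(x_{t-1},\xi_{[t]})$$
are nonnegative. They telescope:

$$\mathbb E\Big[\sum_{k<t}F_k+Q_t(x_{t-1},\xi_{[t]})\Big]=v^*+\sum_{k<t}\mathbb E\,\mathcal E_k,\qquad t=1,\dots,T+1.\tag{12}$$

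Let $\mathbb B_r=\{c:\|c_t\|\le r\text{ for all }t\}$, with the uniform distribution.

**Definition 4** (The typical sample complexity of a class). *For a class $\mathcal C$, the number $N^{r,\beta}(\epsilon,\delta,\alpha;\mathcal C)$ is the least $M$ such that, for every $p\in\mathcal C$, we have $N(\epsilon,\delta,\alpha;p_c)\le M$ on a subset of $\mathbb B_r$ of probability at least $1-\beta$.*

Near any instance, most instances are well conditioned.

**Proposition 1.** *Assume (M1) and (M2). With probability at least $1-\beta$ over $c\in\mathbb B_r$,*

$$\kappa(p_c)\le\frac{nD(T-1)}{4\beta r}.$$

*In particular, $\kappa(p_c)<\infty$ for Lebesgue almost every $c$.*

**Proof:** By (11), lemma 2 applies to $v$ with $k=T-1$ and $C_t=\operatorname{conv}\mathcal X_t$. For the last assertion let $\beta\to0$, for each integer $r$. $\square$

We now relate the scenario tree to $\Gamma$. Under the standard scheme, let $\bar Q_t(x_{t-1},\xi_{[t]})$ be the SAA optimal value at a node with history $\xi_{[t]}$, averaged over the subtree of that node. Put $Q_t^s=\mathbb E_g\,Q_t(\cdot,\cdot\,;sg)$.

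**Theorem 2** (Comparison). *Assume (M1)–(M3) and use the standard scheme. If $s^2\ge2\pi L^2/N_k$ for all $k>t$, then*

$$Q_t^s\le\bar Q_t\le Q_t.$$

**Proof:** The three functions coincide for $t=T$. Suppose the claim holds for $t+1$, and fix $x_{t-1}$ and $\xi_{[t]}$. The SAA value functions at the children of the node are i.i.d. and $L$-Lipschitz, with mean $\mathbb E_{|\xi_{[t]}}\bar Q_{t+1}$. The mean of a minimum is at most the minimum of the means, so $\bar Q_t\le Q_t$. For the other inequality, with minima over $X_t(x_{t-1},\xi_t)$,

$$\begin{aligned}
\bar Q_t&\ge\mathbb E_{g_t}\min_{x_t}\big\{F_t+s\langle g_t,x_t\rangle+\mathbb E_{|\xi_{[t]}}\bar Q_{t+1}(x_t,\xi_{[t+1]})\big\}\\
&\ge\mathbb E_{g_t}\min_{x_t}\big\{F_t+s\langle g_t,x_t\rangle+\mathbb E_{g_{t+1},\dots,g_{T-1}}\mathbb E_{|\xi_{[t]}}Q_{t+1}(x_t,\xi_{[t+1]};sg)\big\}\\
&\ge Q_t^s.
\end{aligned}$$

The first step is lemma 1 and the second is the induction hypothesis. The third moves the expectation over $g_{t+1},\dots,g_{T-1}$ outside the minimum. $\square$

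The last step is the usual wait-and-see bound, applied to the Gaussian variables only. It turns independent sampling errors at all the nodes into one finite-dimensional change of the costs. This is why a perturbation that does not depend on the scenario is enough.

The *rolling-horizon policy* with branching $N$ works as follows. At each stage $t<T$ it samples a new tree from the current history by the standard scheme, with $N$ children per node. It solves the SAA problem from the current state and implements the first decision. At stage $T$ it minimizes $F_T$.

**Theorem 3.** *Assume (M1)–(M3) and $\kappa(p)\le K$, where $K>0$, and use the standard scheme.*

*(a) With $B$ as in (6), the sizes $M_2=\lceil384\pi B\log(3/\alpha)\rceil$ and $M_3=\dots=M_T=\lceil32\pi B\rceil$ are viable. Hence*

$$N_{\rm std}(\epsilon,\delta,\alpha;p)\le13\log\Big(\frac3\alpha\Big)\left\lceil\frac{32\pi KL^2\epsilon}{(\epsilon-\delta)^2}\right\rceil^{T-1}.$$

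*(b) If $N_t\ge N$ for all $t$, the SAA optimal value $\hat v$ satisfies $0\le v^*-\mathbb E\hat v\le2\pi KL^2/N$.*

*(c) The rolling-horizon policy with branching $N$ has expected cost at most $v^*+44KL^2T^2/N$.*

**Proof:** The first-stage SAA objective has the form (4), with $G^j$ the value functions at the nodes of stage 2. We check (H1) and (H2) for any $s_0$ such that $s_0^2\ge2\pi L^2/N_t$ for $t\ge3$.

By concavity, $\mathbb Ev(sg_1,0,\dots,0)\ge\mathbb Ev(sg)$, which is (H1).

Let $f^s=F_1+\mathbb EQ_2^s$. Theorem 2 gives $f^{s_0}\le\bar f\le f$. The number $f^s(x)$ is the mean over $g$ of the first-stage objective of $p_{sg}$ at $x$, so $f^s(x)\ge v^*-\Gamma(s)$. Moreover, $s\mapsto f^s(x)$ is concave and $f^0=f$. So for $\lambda\ge1$,

$$\lambda(f-\bar f)\le\lambda(f-f^{s_0})\le f-f^{\lambda s_0}\le\mathcal E+\Gamma(\lambda s_0),$$

which is (H2). Part (a) now follows from theorem 1(b) with $s_0^2=L^2/(16B)$. Part (b) is theorem 2 with $t=1$.

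For (c), let $s=2TL\sqrt{2\pi/N}$, and let $R_t=\sum_{k\le t}\mathbb E\,\mathcal E_k$ along the rolling-horizon policy. The problem that remains at stage $t$ is itself of the form (1), and the value at $s$ of its function $\Gamma$ is $(Q_t-Q_t^s)(x_{t-1},\xi_{[t]})$. Theorem 1(a), applied to that problem with $\lambda=2T$, gives

$$R_t-R_{t-1}\le\frac{\mathbb E(Q_t-Q_t^s)(x_{t-1},\xi_{[t]})}{T-1}.$$

In the instance $p_{sg}$ one may follow the rolling-horizon policy of $(p)$ before stage $t$ and act optimally from then on. The early decisions are independent of $g$, so
$$\mathbb Ev(sg)\le\mathbb E\Big[\sum_{k<t}F_k+Q_t^s(x_{t-1},\xi_{[t]})\Big].$$
Comparing with (12), we get $\mathbb E(Q_t-Q_t^s)\le R_{t-1}+\Gamma(s)$. Therefore

$$R_t+\Gamma(s)\le\Big(1+\frac1{T-1}\Big)\big(R_{t-1}+\Gamma(s)\big),\qquad t\le T-1.$$

Since $R_0=0$ and $\mathcal E_T=0$, the excess cost is $R_{T-1}\le(e-1)\Gamma(s)\le44KL^2T^2/N$. $\square$

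Together with proposition 1, this gives a statement that involves no random perturbation at all.

**Corollary 2.** *Let $(p)$ satisfy (M1) and (M2). For Lebesgue almost every $c$ and every $\alpha$,*

$$N_{\rm std}(\epsilon,\epsilon/2,\alpha;p_c)=O(\epsilon^{-(T-1)})\qquad\text{as }\epsilon\to0.$$

*For the same $c$, the rolling-horizon policy is $\epsilon$-optimal with $O(\epsilon^{-(T-1)})$ scenarios per decision.*

Theorem 2 uses the independence of sibling subtrees. Under the identical scheme they share their sampling errors, and an early decision can steer toward a favorable error. The following estimate is proved in appendix B.

**Theorem 4.** *Assume (M1)–(M3), stagewise independence and $\kappa(p)\le K$. There is $C=C(T,n,D,L,\Lambda,K)$ such that, for $\epsilon\le1/2$ and $\delta\le\epsilon/2$, the sizes*

$$M_t=\Big\lceil C\,\epsilon^{-2+2^{2-t}}\log\frac1{\epsilon\alpha}\Big\rceil,\qquad t=2,\dots,T,$$

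*are viable for the identical scheme.*

These exponents of $1/\epsilon$ add up to $\gamma_T:=2T-4+2^{2-T}$.

Fix $T,n,D,L,r$ and $\Lambda\ge2L$. Let $\mathcal C$ be the class of instances $(p)$ such that $p_c$ satisfies (M1)–(M3) with these constants for every $c\in\mathbb B_r$. In appendix C we prove that both upper bounds are attained, on a whole neighborhood of instances.

**Theorem 5.** *Let $n\ge3$, $r\le L/8$, $\epsilon\le10^{-9}rD/T^2$ and $\alpha\le1/100$. There are stagewise independent instances $p,p'\in\mathcal C$ such that, for every $c\in\mathbb B_r$ and every $\delta\in[0,\epsilon)$,*

$$N_{\rm std}(\epsilon,\delta,\alpha;p_c)\ge\Big(\frac{c_0\,nL^2D(T-1)}{r\epsilon}\Big)^{T-1},\qquad N_{\rm id}(\epsilon,\delta,\alpha;p'_c)\ge c_0^{T-1}\Big(\frac{LD}{\epsilon}\Big)^{\gamma_T},$$

*where $c_0>0$ is an absolute constant.*

Combining proposition 1 with theorems 3, 4 and 5, we obtain the typical sample complexity of the class.

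**Corollary 3.** *Let the parameters be as in theorem 5, let $\delta\le\epsilon/2$, and put $\Xi=nL^2D(T-1)/(r\epsilon)$. Then*

$$(c_0\,\Xi)^{T-1}\le N^{r,\beta}_{\rm std}(\epsilon,\delta,\alpha;\mathcal C)\le13\log\Big(\frac3\alpha\Big)\Big\lceil\frac{32\pi\,\Xi}{\beta}\Big\rceil^{T-1}.$$

*On the stagewise independent members of $\mathcal C$, as $\epsilon\to0$ with the other parameters fixed, $N^{r,\beta}_{\rm id}$ is $\Omega(\epsilon^{-\gamma_T})$ and $O(\epsilon^{-\gamma_T}\log^{T-1}(1/\epsilon))$.*

## 4 Concluding Remarks and Future Work

For a typical problem and the standard scheme, the worst-case factors $\epsilon^{-2(T-1)}$ and $(T-1)^{2(T-1)}$ are both replaced by their square roots. The cost vectors for which the order $\epsilon^{-(T-1)}$ fails form a null set. The growth in $T$ nevertheless stays faster than exponential, because the factor $(T-1)^{T-1}$ can persist on a whole ball of cost vectors. The identical scheme saves less than $2$ in the exponent, whatever the horizon. This comparison counts scenarios, as in [12]. The identical scheme still uses far fewer distinct samples and permits cut sharing.

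Our lower bounds concern the SAA method under definition 3. They do not cover multilevel estimators, which do better on related nested problems [14, 19]. The instances in theorem 5 are discrete and depend on $\epsilon$, and we have not determined the typical complexity of the convex subclass. It would also be useful to extend theorem 2 to the random Lipschitz constants allowed in [12].

## Appendices

### Appendix A - Some Technical Lemmas

We use the Sudakov–Fernique inequality in the following form [20]. If $(U_i)$ and $(V_i)$ are finite Gaussian vectors with $\mathbb EU_i=\mathbb EV_i$ and $\operatorname{Var}(U_i-U_j)\le\operatorname{Var}(V_i-V_j)$ for all $i,j$, then $\mathbb E\max_iU_i\le\mathbb E\max_iV_i$. It extends to continuous processes on compact sets by taking limits over finite subsets. The next lemma combines it with standard symmetrization.

**Lemma 1.** *Let $\psi$ be continuous on a compact set $X\subset\mathbb R^n$. Let $G^1,\dots,G^N$ be i.i.d. bounded $L$-Lipschitz functions on $X$, and put $Z=\frac1N\sum_j(G^j-\mathbb EG^j)$. If $s^2\ge2\pi L^2/N$, then*

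$$\mathbb E\min_{x\in X}\{\psi(x)+Z(x)\}\ge\mathbb E\min_{x\in X}\{\psi(x)+s\langle g,x\rangle\}.$$

**Proof:** Let $H^j$ be $G^j$ minus an independent copy, and let $\gamma_j$ be independent standard normal variables. Each $H^j$ has the same law as $\operatorname{sign}(\gamma_j)H^j$, and $\operatorname{sign}\gamma_j=\sqrt{\pi/2}\;\mathbb E[\gamma_j\mid\operatorname{sign}\gamma_j]$. Two applications of Jensen's inequality give

$$\mathbb E\min\{\psi+Z\}\ge\mathbb E\min\Big\{\psi+\frac1N\sum_jH^j\Big\}\ge\mathbb E\min\Big\{\psi+\frac{\sqrt{\pi/2}}N\sum_j\gamma_jH^j\Big\}.$$

Condition on the $H^j$, which are $2L$-Lipschitz. The last process is then Gaussian with mean $\psi$, and its increments have variance at most $2\pi L^2\|x-y\|^2/N\le s^2\|x-y\|^2$. Apply the Sudakov–Fernique inequality to its negative. $\square$

The first half of the next proof is an integration by parts, as in the analysis of perturbed leaders [1]. The second half adapts Garsia's proof of the maximal ergodic theorem [5].

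**Lemma 2.** *Let $C=C_1\times\dots\times C_k$, where each $C_t\subset\mathbb R^{n_t}$ is compact and convex, with $n_t\le n$ and diameter at most $D$. Let $\mathcal V$ be the set of finite concave functions $w$ such that*
$$w(c')-w(c)\le\max_{x\in C}\langle c'-c,x\rangle\quad\text{for all }c,c'.$$
*If $v\in\mathcal V$ and $c$ is uniform on a product of $k$ centered balls of radius $r$, then for every $K>0$*

$$\mathbb P\Big[\sup_{s>0}\frac{v(c)-\mathbb E_g\,v(c+sg)}{s^2}>K\Big]\le\frac{knD}{4rK}.$$

**Proof:** Write $P_aw(c)=\mathbb E_g\,w(c+\sqrt a\,g)$. The set $\mathcal V$ is closed under $P_a$, under addition of constants and under finite minima.

A smooth $w\in\mathcal V$ has its gradient in $C$. Fix all blocks of $c$ except $c_t$, and let $\vartheta$ be uniform on the unit sphere of $\mathbb R^{n_t}$. The divergence theorem and the symmetry of $\vartheta$ show that the Laplacian in block $t$ satisfies

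$$\mathbb E_{c_t}[-\Delta_tw]=\frac{n_t}{2r}\,\mathbb E\big\langle\nabla_tw(-r\vartheta)-\nabla_tw(r\vartheta),\vartheta\big\rangle\le\frac{nD}{2r}.$$

For any $w\in\mathcal V$ and $a>0$, the function $P_aw$ is smooth and $\partial_aP_aw=\frac12\Delta P_aw$. Also $P_aw\to w$ uniformly as $a\to0$. Summing over the blocks and integrating in $a$,

$$\mathbb E[w(c)-P_hw(c)]\le\frac{h\,knD}{4r}\qquad\text{for all }h>0.\tag{13}$$

Apply this to $w=\min_{0\le j\le J}\{P_{jh}v+Kjh\}$. Where $w(c)<v(c)$, the minimum is attained at some $j\ge1$, and so

$$w(c)=P_h\big(P_{(j-1)h}v+K(j-1)h\big)(c)+Kh\ge P_hw(c)+Kh.$$

Elsewhere $w\ge P_hw$ by concavity. Hence (13) gives $\mathbb P[w(c)<v(c)]\le knD/(4rK)$. Take $h=2^{-i}$ and $J=4^i$. Since $a\mapsto P_av(c)$ is continuous, these events increase to the event in the statement as $i\to\infty$. $\square$

**Lemma 3.** *Let $\bar\omega$ be the average of $N\ge m$ independent vectors, each uniform on the $2m$ signed coordinate vectors of $\mathbb R^m$. Then*

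$$\mathbb E\|\bar\omega\|_1\ge\tfrac12\sqrt{m/N},\qquad\mathbb P\big[\|\bar\omega\|_1\ge\tfrac14\sqrt{m/N}\big]\ge\tfrac1{16}.$$

**Proof:** Let $S$ be a coordinate of $N\bar\omega$, and let $a=N/m\ge1$. Then $\mathbb ES^2=a$ and $\mathbb ES^4\le a+3a^2\le4a^2$. Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt a/2$, which is the first claim. Since $\mathbb E\|\bar\omega\|_1^2\le m/N$, the second follows from the Paley–Zygmund inequality. $\square$

### Appendix B - Proof of Theorem 4

Here $C$ denotes constants that depend only on $T,n,D,L,\Lambda,K$. Let $(x_t^*)$ be an optimal policy.

**Claim:** *If a policy $(x_t)$ has expected cost $v^*+\eta$, then $d_t:=\mathbb E\|x_t-x_t^*\|\le C\eta^{2^{-t}}$ for $t\le T-1$.*

Let $x_t'$ be a measurably chosen nearest point to $x_t$ in $X_t(x^*_{t-1},\xi_t)$. Let $\mathcal E_t'$ be the stage loss of choosing $x'_t$ at the state $x_{t-1}^*$. By (M2), (M3) and (12), with $d_0=0$,

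$$\mathbb E\|x_t'-x_t\|\le\Lambda d_{t-1},\qquad\mathbb E\,\mathcal E_t'\le\eta+Cd_{t-1}.$$

Add $s\langle g_t,x_t\rangle$ to the cost of stage $t$ only, and consider the following policy. It follows $x^*$ before stage $t$. At stage $t$ it chooses $x_t'$ if $\langle g_t,x_t'-x_t^*\rangle<0$, and $x_t^*$ otherwise. It then continues optimally. Averaged over $g_t$, its cost is at most
$$v^*+\mathbb E\,\mathcal E_t'-s\,\mathbb E\|x_t'-x_t^*\|/\sqrt{2\pi}.$$
By the concavity of $v$, this average is at least $\mathbb Ev(sg)\ge v^*-Ks^2$. Optimizing over $s$ as in (9),

$$d_t\le\Lambda d_{t-1}+\sqrt{8\pi K(\eta+Cd_{t-1})}.$$

The claim follows by induction if $\eta\le1$, and from $d_t\le D$ if $\eta>1$.

Under the identical scheme the SAA value functions are defined for every $\xi_t$. They are given by $\hat{\mathcal Q}_{T+1}=0$ and

$$\hat Q_t(x_{t-1},\xi_t)=\min_{x_t\in X_t(x_{t-1},\xi_t)}\{F_t+\hat{\mathcal Q}_{t+1}(x_t)\},\qquad\hat{\mathcal Q}_t=\frac1{N_t}\sum_j\hat Q_t(\cdot,\xi_t^j).$$

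Put $Z_t=\hat{\mathcal Q}_{t+1}-\mathbb E_{\xi_{t+1}}\hat Q_{t+1}(\cdot,\xi_{t+1})$. Given the samples of the stages after $t+1$, this is a centered average of i.i.d. $L$-Lipschitz functions.

Let $\gamma=\epsilon/(24LT)$ and $H=\log\big(T(1+2D/\gamma)^{2n}/\alpha\big)$, so that $H\le C\log(1/(\epsilon\alpha))$. Take a $\gamma$-net of each $\mathcal X_t$ with at most $(1+2D/\gamma)^n$ points. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$, we have $Z_t(x)-Z_t(y)\le L\|x-y\|\sqrt{2H/N_{t+1}}$ for all $t$ and all net points $x,y$. The function $Z_t$ is $2L$-Lipschitz, and we may assume $N_{t+1}\ge2H$. So on this event

$$Z_t(x)-Z_t(y)\le L\sqrt{2H/N_{t+1}}\,\|x-y\|+6L\gamma\qquad\text{for all }x,y\in\mathcal X_t.\tag{14}$$

Fix samples that satisfy (14), and run any policy on new data. Telescoping the SAA equations gives

$$J(\pi)=\hat f(x_1)-\sum_{t<T}\mathbb EZ_t(x_t)+\sum_{t\ge2}\mathbb E\big[F_t+\hat{\mathcal Q}_{t+1}(x_t)-\hat Q_t(x_{t-1},\xi_t)\big].$$

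The last sum is nonnegative. It vanishes for the policy $(\hat x_t)$ that starts at a given $\hat x_1\in\hat S^\delta$ and afterwards attains the minima defining $\hat Q_t$. Let $v^*+\eta$ be the cost of that policy, and note that $f(\hat x_1)\le v^*+\eta$. Subtracting the identity for $(x_t^*)$ and using (14) and the claim,

$$\eta\le\delta+\sum_{t<T}\mathbb E[Z_t(x_t^*)-Z_t(\hat x_t)]\le\frac{3\epsilon}4+C\sum_{t<T}\sqrt{\frac H{N_{t+1}}}\;\eta^{2^{-t}}.$$

If $\eta>\epsilon$, then $\eta^{2^{-t}}\le\eta\,\epsilon^{2^{-t}-1}$. For the sizes in the theorem, with a large enough constant, the right side is then at most $3\epsilon/4+\eta/4<\eta$. This is impossible, so $\eta\le\epsilon$ and $\hat x_1\in S^\epsilon$. $\square$

### Appendix C - Proof of Theorem 5

By rescaling decisions and costs, it suffices to treat $L=2$, $D=7$, $r\le1/4$ and $\epsilon\le10^{-8}r/T^2$.

In our instances every decision has a type, $0$ or $1$. The types are interlaced so finely that a linear term barely distinguishes them. Type 1 is slightly worse at the first stage, but it gives access to mean-zero noise that the SAA problem exploits.

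**The instances.** Let $m=n-2$ and $h_1=\sqrt{2\epsilon/r}$. Note that $rh_1T\le10^{-4}$ and $h_1/4>8\epsilon$. We will choose $h_1\le h_2\le\dots\le h_{T-1}\le1$ with $rh_t^2\le h_{t-1}/4$, and numbers $0<\rho_t\le h_t$.

Let $\mathcal Y_t=h_t\mathbb Z\cap[-2,2]$. To build $\mathcal Z_t\subset\mathbb R^m$, take a maximal $5\rho_t$-separated set of centers in the ball of radius $1/2$. Within distance $2\rho_t$ of each center, place $2^m$ points that are $\rho_t$-separated; this is possible by comparing volumes. Label these points bijectively by vectors $\ell(z)\in\{-1,1\}^m$. The resulting set $\mathcal Z_t$ is $\rho_t$-separated, and every label occurs within distance $7\rho_t$ of every point of that ball.

For $t\le T-1$ let $x_t=(y_t,z_t,u_t)\in\mathcal X_t:=\mathcal Y_t\times\mathcal Z_t\times\{-1,1\}$, a set of diameter less than $7$. The type $b_t$ of $x_t$ is $0$ if $(-1)^{y_t/h_t}=u_t$, and $1$ otherwise.

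The data are $\xi_t=(\zeta_t,\omega_t)$ for $t\ge2$, all components independent. Here $\zeta_t$ is a uniform sign and $\omega_t$ is a uniform signed coordinate vector of $\mathbb R^m$. Put $\zeta_1=1$. The feasible set is $\mathcal Y_t\times\mathcal Z_t\times\{\zeta_t\}$ for $t<T$, and $\{0\}$ for $t=T$. The costs are

$$F_1=r\|x_1\|^2+4\epsilon\,b_1,\qquad F_t=r\|x_t\|^2+h_{t-1}|b_t-b_{t-1}|-\rho_{t-1}b_{t-1}\langle\omega_t,\ell(z_{t-1})\rangle,$$

except that $F_T$ consists of the last term only.

Points of $\mathcal X_{t-1}$ with different types are at least $h_{t-1}$ apart, and points with different $z$ are at least $\rho_{t-1}$ apart. So $F_t$ is $2$-Lipschitz in $x_{t-1}$. The feasible sets do not depend on $x_{t-1}$, so every $p_c$ satisfies (M3) with $L=2$. For $c\in\mathbb B_r$ the perturbed costs are $3$-Lipschitz in $x_t$, so (M2) holds with $\Lambda=4$.

**The SAA recursion.** Fix $c\in\mathbb B_r$. Up to a term that is constant on the feasible set of a node,
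$$r\|x_t\|^2+\langle c_t,x_t\rangle=r(y_t-y_t^\circ)^2+r\|z_t-z_t^\circ\|^2,\qquad\text{with }|y_t^\circ|,\ \|z_t^\circ\|\le1/2.$$
Let $\tau_t$ be the minimum of $r(y-y_t^\circ)^2$ over the even multiples of $h_t$, minus its minimum over the odd multiples. Then $|\tau_t|\le rh_t^2$. Put $\tau_T=0$.

At a node of stage $t<T$, let a bar denote the average over its children, and define

$$A=\min_{z\in\mathcal Z_t}r\|z-z_t^\circ\|^2-\min_{z\in\mathcal Z_t}\big\{r\|z-z_t^\circ\|^2-\rho_t\langle\bar\omega,\ell(z)\rangle\big\}.$$

If $z_t^*$ attains the first minimum, then

$$|A|\le\rho_t\|\bar\omega\|_1\le\rho_t,\qquad A\ge\rho_t\|\bar\omega\|_1-49r\rho_t^2,\qquad A\ge\rho_t\langle\bar\omega,\ell(z_t^*)\rangle.\tag{15}$$

By backward induction, the SAA value function at a node of stage $t\ge2$ equals a constant minus $b_{t-1}\big(V+\rho_{t-1}\langle\omega_t,\ell(z_{t-1})\rangle\big)$. Here $V=0$ at the leaves, and otherwise

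$$W=A+\bar V,\qquad V=\text{the projection of }\zeta_t\tau_t+W\text{ onto }[-h_{t-1},h_{t-1}].\tag{16}$$

Indeed, before the switching cost $h_{t-1}$ is charged, the best decision of type 1 beats the best decision of type 0 by $\zeta_t\tau_t+W$. We write $W_t$ for $W$ at a node of stage $t$, including the root.

The true problem obeys (16) with expectations in place of averages, so there $W=0$ at every stage. Since $|\tau_1|\le2\epsilon$, every first-stage decision of type 1 is at least $2\epsilon$ from optimal. It follows that

$$W_1>6\epsilon\quad\Longrightarrow\quad\hat S^\delta\not\subseteq S^\epsilon.\tag{17}$$

Next, $|V-\zeta_t\tau_t|\le|W_t|$. Backward induction then shows, for both schemes, that $\mathbb E|W_t|\to0$ when $N_{t+1},\dots,N_T\to\infty$. If instead $N_{t+1}$ is fixed and the later sizes tend to infinity, then

$$W_t=A+\bar\zeta\,\tau_{t+1}+o_P(1),\tag{18}$$

where $o_P(1)$ tends to zero in probability. The term $\bar\zeta\tau_{t+1}$ is independent of $\bar\omega$ and is nonnegative with probability at least $1/2$.

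**The standard scheme.** Take $h_t=h:=h_1$ for all $t$. Take $\rho_1=h$, and $\rho_t=\rho:=h/(7\sqrt T)$ for $t\ge2$. Let $(M_2,\dots,M_T)$ be viable.

First suppose that $M_2\le N_2:=\lfloor m/(88200\,r\epsilon)\rfloor$, and note that $N_2\ge m$. By (15) and lemma 3, with probability at least $1/16$ the root has
$$A\ge\frac h4\sqrt{m/N_2}-98\epsilon\ge7\epsilon.$$
Let the later sizes tend to infinity. By (17) and (18), SAA fails with probability at least $1/32-o(1)$, contradicting viability. Hence

$$M_2\ge\frac m{88200\,r\epsilon}.\tag{19}$$

Now let $T\ge3$, and take $N_t=\max\{M_t,784mT\}$ for $t\ge3$. Let $\mu_t$ be the mean of $V$ at stage $t$, so that $\mu_T=0$. For $2\le t<T$ we have $\zeta_t\tau_t+A\le h/2$, and (16) gives

$$V\ge\zeta_t\tau_t+A+\min\{\bar V,h/2\}\ge\zeta_t\tau_t+A+\min\{\mu_{t+1},h/4\}+\min\{\bar V-\mu_{t+1},h/4\}.$$

The children are independent, so $\operatorname{Var}\bar V\le h^2/N_{t+1}$. Since $\min\{a,h/4\}\ge a-a^2/h$, the last term has mean at least $-h/N_{t+1}\ge-\frac\rho4\sqrt{m/N_{t+1}}$. By (15), lemma 3 and $49r\rho^2=2\epsilon/T$,

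$$\mu_t\ge\min\{\mu_{t+1},h/4\}+\frac\rho4\sqrt{\frac m{N_{t+1}}}-\frac{2\epsilon}T.$$

Iterating,
$$\mu_2\ge\min\Big\{\frac h4,\ \frac\rho4\sum_{t\ge3}\sqrt{m/N_t}\Big\}-2\epsilon.$$
As $N_2\to\infty$ we have $W_1\to\mu_2$ in probability. So (17) and viability force $\mu_2\le6\epsilon$. Since $h/4>8\epsilon$, we obtain

$$\sum_{t=3}^T\sqrt{m/N_t}\le\frac{32\epsilon}\rho=112\,rh\sqrt T.$$

The right side is less than $1/(28\sqrt T)$, so no $N_t$ equals $784mT$. Thus $N_t=M_t$ for all $t\ge3$. The arithmetic–geometric mean inequality and $r^2h^2=2r\epsilon$ now give

$$\prod_{t=3}^TM_t\ge\Big(\frac{m(T-2)^2}{25088\,r\epsilon\,T}\Big)^{T-2}.$$

Multiply by (19), and use $m\ge n/3$, $(T-2)^2/T\ge(T-1)/6$ and $T-1\le2^{T-1}$. This proves the first bound for $T\ge3$. For $T=2$ it follows from (19) alone.

**The identical scheme.** Take $h_t=\sqrt{h_{t-1}}$ and $\rho_t=h_t$. Now $W_t$ is the same at all nodes of stage $t$. Let $(M_2,\dots,M_T)$ be viable, and suppose that $M_{t+1}\le h_t^2/(32\epsilon)^2$ for some $t$. Put $N_{t+1}=M_{t+1}$ and let all the other sizes tend to infinity.

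The quantity $\langle\bar\omega,\ell(z_t^*)\rangle$ is an average of $N_{t+1}$ independent uniform signs. By lemma 3 in dimension one and symmetry, it is at least $1/(4\sqrt{N_{t+1}})$ with probability at least $1/32$. By (15) and (18), we then have $W_t\ge8\epsilon-o_P(1)$ on an event of probability at least $1/64$.

For $2\le k\le t$, (16) gives
$$W_{k-1}\ge A+\bar\zeta\tau_k+\min\{W_k,h_{k-1}/2\},$$
and the first two terms are $o_P(1)$ because $N_k\to\infty$. Since $h_{k-1}/2\ge8\epsilon$, it follows that $W_1\ge8\epsilon-o_P(1)$ on the same event. By (17) this contradicts viability.

Hence, for every $t\le T-1$,

$$M_{t+1}>\frac{h_t^2}{1024\,\epsilon^2}=\frac{(2\epsilon/r)^{2^{1-t}}}{1024\,\epsilon^2}\ge\frac{\epsilon^{-2+2^{1-t}}}{1024}.$$

The product of these inequalities is the second bound. $\square$
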